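# REGULARIZED PERIMETER AND NONEXISTENCE OF OPTIMAL TWO-PHASE HEAT CONDUCTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized perimeter $\mathrm{Per}_\varepsilon$ of Amstutz approximates the perimeter and, unlike it, has a topological derivative. This paper asks whether it still yields the existence of optimal designs when the design enters the coefficients of the state equation. We consider the minimization of the thermal compliance of a two-phase conductor with a smooth positive source, a smooth connected heat sink, and flat insulated walls, if any. In this setting we prove that, for every $\varepsilon>0$, no set other than the empty set and the whole domain can be a local minimizer. The same holds for any penalization with a bounded, continuous, $H^2$ topological derivative. We then measure this failure. If neither of these two sets is optimal for the exact perimeter, the relaxed minimizers contain, for small $\varepsilon$, a composite zone of measure at least $c\varepsilon^2$. The part of this zone where the temperature gradient is at most $M$ has measure $O(M^2\varepsilon^2)$.

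**1. Introduction.** A perimeter term is added to an optimal design problem in order to stop minimizing sequences from developing microstructures, and thus to obtain a minimizer [3]. Since the perimeter has no topological derivative, Amstutz [4] replaced it by

$$\mathrm{Per}_\varepsilon(\Omega)=\frac4\varepsilon\|\chi_\Omega-L_\varepsilon\chi_\Omega\|^2_{L^2(D)}.$$

Here $\Omega$ is a measurable subset of a domain $D$, and $v=L_\varepsilon u$ solves $-\varepsilon^2\Delta v+v=u$ in $D$ with $\partial_nv=0$ on $\partial D$. When $\Omega$ is the support of a source term, the regularized problem has a solution for small $\varepsilon$ [4, Appendix B]. The method is also applied in [4, section 6.3] to problems where $\Omega$ determines the material coefficients. These are the problems in which microstructures occur, and existence is not discussed for them. Does $\mathrm{Per}_\varepsilon$ make them well-posed, at least for small $\varepsilon$? We show that it does not for the basic scalar problem of this kind, and that topological differentiability itself is responsible.

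The following assumptions are in force throughout. The set $D\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain whose boundary is the disjoint union of:

- a heat sink $\Gamma$, which is nonempty, relatively open, connected, and of class $\mathcal C^\infty$;
- an insulated part $\Gamma_0$, which is relatively open, locally flat, and possibly empty;
- a closed set $S$ with $\mathcal H^{N-2}(S)<\infty$.

Examples are a smooth domain with connected boundary $\Gamma=\partial D$, and a rectangle cooled along a segment of one side. We fix a source $f\in\mathcal C^\infty(\overline D)$ with $\min f>0$, a weight $w\in\mathcal C^2(\overline D)$, and conductivities $0<a_0<a_1$. We set $\delta=a_1-a_0$. For a density $\theta\in\mathcal U:=L^\infty(D,[0,1])$, the state $y=y_\theta\in H^1(D)$ solves

$$-\operatorname{div}(a\nabla y)=f\ \text{ in }D,\qquad y=0\ \text{ on }\Gamma,\qquad a\,\partial_ny=0\ \text{ on }\Gamma_0,\qquad a=a_0+\delta\theta.\tag{1.1}$$

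The compliance is $C(\theta)=\int_Dfy_\theta$. Identifying sets with their characteristic functions, we define for $\alpha\geq0$

$$J(\Omega)=C(\Omega)+\int_\Omega w+\alpha\,\mathrm{Per}(\Omega),\qquad J_\varepsilon(\Omega)=C(\Omega)+\int_\Omega w+\alpha\,\mathrm{Per}_\varepsilon(\Omega),$$

where $\mathrm{Per}$ is the relative perimeter in $D$. For $\alpha>0$, compactness in $BV(D)$ gives minimizers of $J$, with or without a volume constraint.

A set is called *nontrivial* if $0<|\Omega|<|D|$, and local minimality refers to the $L^1$ distance. We say that a shape functional $P$ has a *regular topological derivative* $\psi$ at $\Omega$ if

$$P(\tilde\Omega)-P(\Omega)=\int_D\psi\,(\chi_{\tilde\Omega}-\chi_\Omega)+o\big(\|\chi_{\tilde\Omega}-\chi_\Omega\|_{L^1(D)}\big),\tag{1.2}$$

where $\psi$ is bounded, and is continuous and of class $H^2$ near each point of $\overline D\setminus S$. The expansion (1.2) is the one established for $\mathrm{Per}_\varepsilon$ in [4, Theorem 4.2].

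THEOREM 1.1. *Let $\Omega$ be nontrivial, and let $P$ have a regular topological derivative at $\Omega$. Then $\Omega$ is not a local minimizer of $C+P$, even among the sets of measure $|\Omega|$.*

*In particular, for all $\varepsilon>0$ and $\alpha\ge0$, the functional $J_\varepsilon$ has no nontrivial local minimizer. It has no local minimizer at all if the volume is prescribed in $]0,|D|[$.*

Minimizing sequences of $J_\varepsilon$ converge weakly, up to subsequences, to minimizers of the relaxation of $J_\varepsilon$ to $\mathcal U$, described in section 2.1. For such a relaxed minimizer $\theta_\varepsilon$, with state $y_\varepsilon$, we call $Z_\varepsilon=\{0<\theta_\varepsilon<1\}$ the *composite zone*.

THEOREM 1.2. *Let $\alpha>0$, and assume that neither $\emptyset$ nor $D$ minimizes $J$. There exist $c_1,c_2,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the functional $J_\varepsilon$ has no minimizer among sets, and every relaxed minimizer satisfies*

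$$|Z_\varepsilon|\ge\int_D\theta_\varepsilon(1-\theta_\varepsilon)\ge c_1\varepsilon^2,\tag{1.3}$$

$$\big|Z_\varepsilon\cap\{|\nabla y_\varepsilon|\le M\}\big|\le c_2M^2\varepsilon^2\qquad\forall M>0.\tag{1.4}$$

*Moreover, $|Z_\varepsilon|=o(\varepsilon)$ as $\varepsilon\to0$.*

Thus $|Z_\varepsilon|$ is exactly of order $\varepsilon^2$ whenever the gradients stay bounded. We do not prove such a gradient bound.

Without a perimeter term, nonexistence goes back to Murat and Tartar [17], whose optimality conditions force a smooth interface to be tangent to the flux. The closest work is that of Casado-Díaz [9]. He proved the $H^2$ regularity of the relaxed state and the differentiability of the density along the flux, and derived nonexistence results without assuming the interface to be smooth; see also [10] for eigenvalues. In these works $\psi$ is a constant, namely the multiplier of the volume constraint. Here $\psi$ varies steeply and depends on the unknown set, so we need an obstruction that is independent of $\psi$. We find one on the heat sink.

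Gradient-free approximations of the perimeter have mostly been studied through $\Gamma$-convergence [5, 6, 14], including for some sign-changing kernels [13]. The associated energy bounds give $\int_D\theta_\varepsilon(1-\theta_\varepsilon)=O(\varepsilon)$. For problems in the coefficients, we know of no earlier result deciding whether this integral vanishes.

Section 2 adapts the strategy of [9] to show that no heat crosses the boundary of an optimal set. Theorem 1.1 is proved in section 3. In section 4 we show that heat always crosses the boundary of a nontrivial minimizer of $J$. This leads to Theorem 1.2 in section 5. Section 6 concludes, and Appendix A contains auxiliary facts on $\mathrm{Per}_\varepsilon$.

**2. Optimality conditions and heat flux.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. The letter $c$ denotes a positive constant that may change from line to line. Regularity near a boundary point is always meant up to the boundary. Standard elliptic estimates [15] are used freely.

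**2.1. Relaxation.** Let $H^1_\Gamma$ be the space of functions of $H^1(D)$ vanishing on $\Gamma$. We have

$$C(\theta)=\max_{u\in H^1_\Gamma}\int_D(2fu-a|\nabla u|^2)=\min_j\int_D\frac{|j|^2}{a}.\tag{2.1}$$

The minimum is taken over the fields $j$ such that $\langle j,\nabla u\rangle=\langle f,u\rangle$ for all $u\in H^1_\Gamma$, and it is attained at $j=a\nabla y$. Hence $C$ is convex and weakly-$*$ lower semicontinuous, with Gâteaux derivative $-\delta|\nabla y|^2$. The map $\theta\mapsto y_\theta$ is bounded and continuous from $(\mathcal U,L^1)$ into $H^1(D)$.

LEMMA 2.1 (see [1, 17]). *For every $\theta\in\mathcal U$ there exist sets $\Omega_k$ of measure $\int_D\theta$ such that $\chi_{\Omega_k}\to\theta$ weakly-$*$ and $C(\Omega_k)\to C(\theta)$.*

Indeed, every measurable field of simple laminates is an $H$-limit of two-phase designs. If the layers are parallel to $\nabla y_\theta$, the homogenized state is $y_\theta$. The volume is adjusted on sets of vanishing measure, which does not change the $H$-limit.

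Set $K_\varepsilon=2L_\varepsilon-L_\varepsilon^2$. As in [4, Appendix B], we extend $\mathrm{Per}_\varepsilon$ to $\mathcal U$ by

$$\mathrm{Per}_\varepsilon(\theta)=\frac4\varepsilon\Big[\int_D\theta-\langle K_\varepsilon\theta,\theta\rangle\Big]=\frac4\varepsilon\int_D\big[(\theta-L_\varepsilon\theta)^2+\theta(1-\theta)\big].\tag{2.2}$$

The operator $L_\varepsilon$ is compact and self-adjoint, satisfies $0\le L_\varepsilon\le1$, and maps $\mathcal U$ into itself. Thus (2.2) is weakly-$*$ continuous. It follows that

$$J_\varepsilon(\theta)=C(\theta)+\langle w,\theta\rangle+\alpha\,\mathrm{Per}_\varepsilon(\theta)$$

attains its minimum on $\mathcal U$. By Lemma 2.1, this minimum is the infimum over sets.

The derivative of the last two terms of $J_\varepsilon$ is

$$\psi=w+\frac{4\alpha}\varepsilon(1-2K_\varepsilon\theta).\tag{2.3}$$

This function is bounded, and of class $W^{2,r}$ away from $S$ for all $r<\infty$. For $u=\chi_{\tilde\Omega}-\chi_\Omega$, the Sobolev embedding gives $0\le\langle K_\varepsilon u,u\rangle\le c\|u\|_{L^1}^{2/r}$ for some $r<2$. Hence $J_\varepsilon-C$ has a regular topological derivative at every set. The same argument covers the whole-space functionals of every order $m$ in [4, (1.2)] and the functional of [6].

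Every relaxed minimizer satisfies, with $\psi$ given by (2.3), the first-order condition

$$\theta=1\ \text{ a.e. in }\{\delta|\nabla y|^2>\psi\},\qquad\theta=0\ \text{ a.e. in }\{\delta|\nabla y|^2<\psi\}.\tag{2.4}$$

LEMMA 2.2. *Let $\Omega$ be a nontrivial local minimizer of $C+P$ among the sets of measure $|\Omega|$, and assume (1.2). Then $\theta=\chi_\Omega$ satisfies (2.4) after a constant is added to $\psi$.*

*Proof.* Write $\chi=\chi_\Omega$, and take $\vartheta\in\mathcal U$ with $\int_D\vartheta=|\Omega|$. Apply Lemma 2.1 to $\theta_t=\chi+t(\vartheta-\chi)$. We have

$$\|\chi_{\Omega_k}-\chi\|_{L^1}=\int_D(1-2\chi)(\chi_{\Omega_k}-\chi)\to t\|\vartheta-\chi\|_{L^1}.$$

For small $t>0$, local minimality and (1.2) therefore give

$$0\le C(\theta_t)-C(\chi)+t\langle\psi,\vartheta-\chi\rangle+o(t).$$

Thus $\int_D(\psi-\delta|\nabla y|^2)(\vartheta-\chi)\ge0$. Since $\vartheta$ is arbitrary, the essential supremum of $\psi-\delta|\nabla y|^2$ on $\Omega$ does not exceed its essential infimum on $D\setminus\Omega$. We subtract from $\psi$ a number between the two. $\square$

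**2.2. Second derivatives of the state.** Each point of $D\cup\Gamma_0$ is the center of a ball $B$, at positive distance from $\Gamma\cup S$, such that $B\cap D$ is either $B$ or a half-ball. We call these balls *interior*. In the second case, all scalar functions are extended to $B$ by even reflection. Then $-\operatorname{div}(a\nabla y)=f$ holds in $B$, and a regular topological derivative satisfies $\nabla\psi\in BV(B)$.

LEMMA 2.3. *Assume (2.4). Let $B$ be an interior ball in which $\psi=\psi_0+\psi_1$, with $\nabla\psi_0\in BV(B)$ and $\psi_1\in H^2(B)$. Then $y\in H^2_{loc}(B)$ and, for $\zeta\in\mathcal C_0^\infty(B)$,*

$$a_0\int_B\zeta^2|\nabla^2y|^2\le c\,(1+\|\nabla\psi_0\|_{BV(B)})+\int_B\theta\operatorname{div}(\zeta^2\nabla\psi_1),\tag{2.5}$$

*where $c$ is independent of $\theta$ and $\psi$.*

*Proof.* Let $\partial^hu=(u(\cdot+he_i)-u)/h$ and $\bar u=(u(\cdot+he_i)+u)/2$. Condition (2.4) implies $\partial^h\theta\,\partial^h(\delta|\nabla y|^2-\psi)\ge0$. Hence

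$$\partial^h(a\nabla y)\cdot\partial^h\nabla y=\bar a\,|\partial^h\nabla y|^2+\frac\delta2\,\partial^h\theta\,\partial^h|\nabla y|^2\ge a_0|\partial^h\nabla y|^2+\frac12\,\partial^h\theta\,\partial^h\psi.$$

We test the state equation with $-\partial^{-h}(\zeta^2\partial^hy)$. With $Y=\|\zeta\,\partial^h\nabla y\|$, this yields

$$a_0Y^2\le\frac12\int_B\theta\,\partial^{-h}(\zeta^2\partial^h\psi)+\int_Ba\nabla y\cdot\partial^{-h}(2\zeta\,\partial^hy\,\nabla\zeta)-\int_Bf\,\partial^{-h}(\zeta^2\partial^hy).$$

The last two terms are bounded by $c(1+Y)\le c+a_0Y^2/2$. The contribution of $\psi_0$ to the first term is at most $c\|\nabla\psi_0\|_{BV(B)}$. We let $h\to0$ and sum over $i$. $\square$

**2.3. The flux carried by one phase.** For a field $X\in H^1_{loc}$ and a bounded function $\theta$, set $X\cdot\nabla\theta=\operatorname{div}(\theta X)-\theta\operatorname{div}X$. Let $\theta^\rho(x)=\int\theta(x+\rho z)\eta(z)dz$, where $\eta\in\mathcal C_0^\infty(\mathbb R^N)$ is nonnegative with integral one. Then

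$$X\cdot\nabla\theta^\rho=(\operatorname{div}(\theta X))^\rho+\int\theta(x+\rho z)\,\frac{X(x+\rho z)-X(x)}\rho\cdot\nabla\eta(z)\,dz,\tag{2.6}$$

and the last integral tends to $-\theta\operatorname{div}X$ in $L^2_{loc}$. If $X\cdot\nabla\theta\in L^2_{loc}$, it follows that $X\cdot\nabla\theta^\rho\to X\cdot\nabla\theta$ in $L^2_{loc}$. Consequently $X\cdot\nabla F(\theta)=F'(\theta)\,X\cdot\nabla\theta$ for every $F\in\mathcal C^1(\mathbb R)$. This is the renormalization argument of DiPerna and Lions [12].

Under the assumptions of Lemma 2.3 it applies to $X=\nabla y$, because (1.1) reads $\delta\,\nabla y\cdot\nabla\theta=-(f+a\Delta y)$. Choose $F(t)=(a_0+\delta t)\beta(t)$ with $\beta(t)=3t^2-2t^3$. We obtain

$$\operatorname{div}\big(\beta(\theta)\,a\nabla y\big)+\beta(\theta)f=-\frac6\delta\,\theta(1-\theta)\,a\,(f+a\Delta y)\quad\text{in }B.\tag{2.7}$$

We call a set $\Omega$ *adiabatic* if its state satisfies

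$$-\operatorname{div}(\chi_\Omega\,a\nabla y)=\chi_\Omega f\quad\text{in every interior ball}.\tag{2.8}$$

This means that the two phases exchange no heat. The right-hand side of (2.7) vanishes for characteristic functions, which gives the following result.

COROLLARY 2.4. *If $\chi_\Omega$ satisfies (2.4) with a regular $\psi$, then $\Omega$ is adiabatic.*

**3. Nonexistence of local minimizers.** In sections 3.1 and 3.2, $\Omega$ is any adiabatic set and $\chi=\chi_\Omega$. From (2.8) and (1.1) we get

$$-\operatorname{div}(\chi\nabla y)=\frac{\chi f}{a_1},\qquad-\operatorname{div}((1-\chi)\nabla y)=\frac{(1-\chi)f}{a_0}\tag{3.1}$$

in interior balls. Therefore

$$-\Delta y=\frac fa=\Big(\frac1{a_0}-\mu\chi\Big)f,\qquad\nabla y\cdot\nabla\chi=0,\qquad\text{where }\mu=\frac1{a_0}-\frac1{a_1}>0.\tag{3.2}$$

In particular, $y$ is of class $W^{2,r}$ near every point of $D\cup\Gamma$, for all $r<\infty$. Since $y$ is positive and superharmonic, Hopf's lemma shows that $g:=|\nabla y|$ satisfies $g=-\partial_ny>0$ on $\Gamma$.

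**3.1. Trace on the heat sink.** Although $\Omega$ is only measurable, it has a trace on $\Gamma$.

LEMMA 3.1. *There exists a measurable function $\chi_\Gamma:\Gamma\to\{0,1\}$ such that*

$$\int_D\chi\operatorname{div}(\varphi\nabla y)=-\int_\Gamma\chi_\Gamma\,g\varphi\tag{3.3}$$

*for all smooth $\varphi$ with compact support in $D\cup\Gamma$. If $\chi$ is constant near a point of $\Gamma$, then $\chi_\Gamma$ takes the same value near that point. If $\chi_\Gamma$ is constant on $\Gamma$, then $\Omega$ is trivial.*

*Proof.* Formula (3.3) determines $\chi_\Gamma$, so it suffices to construct it near a point $x_0\in\Gamma$. Choose $\eta$ supported in a small ball around $-n(x_0)$. Then (2.6) involves only values taken in $D$, and it gives $\nabla y\cdot\nabla\chi^\rho\to0$ in $L^2$ near $x_0$, up to $\Gamma$. For smooth $u$ we have

$$\int_\Gamma u\,g\varphi=-\int_Du\operatorname{div}(\varphi\nabla y)-\int_D\varphi\,\nabla y\cdot\nabla u.$$

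The choice $u=(\chi^\rho-\chi^{\rho'})^2$ shows that the traces of $\chi^\rho$ converge locally in $L^2(\Gamma)$ to some $\chi_\Gamma$. The choice $u=\chi^\rho(1-\chi^\rho)$ shows that $\chi_\Gamma\in\{0,1\}$. The choice $u=\chi^\rho$ gives (3.3), and the second assertion follows.

Suppose that $\chi_\Gamma=0$. By (3.1)–(3.3) and a partition of unity,

$$a_1\int_\Omega\nabla y\cdot\nabla\varphi=\int_\Omega f\varphi$$

for every smooth $\varphi$ vanishing near $S$. Since $\mathcal H^{N-2}(S)<\infty$, the set $S$ has zero $H^1$ capacity, so such functions approximate the constant $1$ in $H^1(D)$. Thus $\int_\Omega f=0$ and $|\Omega|=0$. If $\chi_\Gamma=1$, we argue in the same way with $D\setminus\Omega$. $\square$

**3.2. A boundary value problem for the gradient.** The next lemma is used for both theorems.

LEMMA 3.2. *Near each point of $\Gamma$, the function $Q=g/f$ is a weak solution of*

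$$-\Delta Q=F\ \text{ in }D,\qquad\partial_nQ+\mu\chi_\Gamma=T\ \text{ on }\Gamma,\tag{3.4}$$

*where $F\in L^r$ and $T$ is the trace of a $W^{1,r}$ function, for all $r<\infty$.*

*Proof.* We work in a neighborhood where $g$ is bounded away from zero. Let $H=\operatorname{div}_\Gamma n$. For a smooth $u$ vanishing on $\Gamma$, the field $\nabla^2u\,\nabla u-\Delta u\,\nabla u$ has divergence $|\nabla^2u|^2-(\Delta u)^2$ and normal component $-H|\nabla u|^2$. Green's formula and density in $H^2$ give

$$\int_D(g\nabla g-\Delta y\,\nabla y)\cdot\nabla\varphi=\int_D\big((\Delta y)^2-|\nabla^2y|^2\big)\varphi-\int_\Gamma Hg^2\varphi.$$

Next, (3.2) and (3.3), applied to $f\varphi$, give

$$\int_D\Delta y\,\nabla y\cdot\nabla\varphi=\int_D\Big(\frac{\nabla f\cdot\nabla y}a-(\Delta y)^2\Big)\varphi+\int_\Gamma\Big(\frac1{a_0}-\mu\chi_\Gamma\Big)fg\varphi.$$

We add the two identities and replace $\varphi$ by $\varphi/(fg)$, which is admissible by density. Since $g\in W^{1,r}$ for all $r$, we find

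$$\int_D\frac{\nabla g}f\cdot\nabla\varphi=\int_DF_0\varphi+\int_\Gamma\Big(\frac1{a_0}-\mu\chi_\Gamma-HQ\Big)\varphi,$$

with $F_0\in L^r$ for all $r$. Finally, we write $\nabla g/f=\nabla Q+Q\nabla\ln f$ and integrate the second term by parts. This proves (3.4) with $T=1/a_0-(H+\partial_n\ln f)Q$. $\square$

**3.3. Proof of Theorem 1.1.** Suppose that $\Omega$ is a nontrivial local minimizer among the sets of measure $|\Omega|$. By Lemma 2.2 and Corollary 2.4, condition (2.4) holds with a regular $\psi$, and $\Omega$ is adiabatic. We claim that $\chi_\Gamma$ is of class $H^{1/2}$ near each $x_0\in\Gamma$.

If $\delta g(x_0)^2\ne\psi(x_0)$, then $\chi$ is constant near $x_0$ by continuity, and the claim is clear. Otherwise $\psi>0$ near $x_0$. Since $H^2\cap L^\infty\subset W^{1,4}$, the function $Q_0=f^{-1}\sqrt{\psi/\delta}$ is of class $H^2$ there. Choose $Q_1\in H^2$ with $Q_1=0$ and $\partial_nQ_1=T-\partial_nQ_0$ on $\Gamma$ near $x_0$. Then $U=Q-Q_0-Q_1$ satisfies, weakly near $x_0$,

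$$\Delta U\in L^2,\qquad\partial_nU+\mu\chi_\Gamma=0.\tag{3.5}$$

On $\Gamma$, the function $U$ has the sign of the continuous function $\delta g^2-\psi$. By (2.4) and Lemma 3.1,

$$\chi_\Gamma=1\ \text{ where }U>0,\qquad\chi_\Gamma=0\ \text{ where }U<0.\tag{3.6}$$

The boundary condition in (3.5) is therefore monotone, and we can argue as Brezis does in [8]. After $\Gamma$ is flattened, (3.5) becomes

$$\int_{\{x_N>0\}}A\nabla U\cdot\nabla\varphi+\int_{\{x_N=0\}}k\chi_\Gamma\varphi=\int_{\{x_N>0\}}F_1\varphi,$$

where $A$ is smooth and positive definite, $k$ is smooth and positive, and $F_1\in L^2$. Take $\varphi=-\partial^{-h}(\zeta^2\partial^hU)$, with a tangential difference quotient and a cutoff $\zeta$. By (3.6) we have $\partial^h\chi_\Gamma\,\partial^hU\ge0$. The boundary term thus satisfies

$$\int_{\{x_N=0\}}\zeta^2\,\partial^h(k\chi_\Gamma)\,\partial^hU\ge\int_{\{x_N=0\}}\zeta^2\,\bar\chi_\Gamma\,\partial^hk\,\partial^hU\ge-c\|\zeta\,\partial^hU\|_{H^1}.$$

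The other terms are those of a linear Neumann problem. We obtain $Y^2\le c(1+Y)$ for $Y=\|\zeta\,\partial^h\nabla U\|$. Hence the tangential derivatives of $\nabla U$ are in $L^2$ near $x_0$, and the equation controls $\partial_N^2U$. So $U\in H^2$ and $\mu\chi_\Gamma=-\partial_nU\in H^{1/2}$ near $x_0$, as claimed.

An integer-valued $H^{1/2}$ function on a ball is constant [7, Appendix B]. As $\Gamma$ is connected, $\chi_\Gamma$ is constant. By Lemma 3.1, $\Omega$ is trivial, a contradiction. The assertions on $J_\varepsilon$ follow from section 2.1. $\square$

A related separation of phases occurs in the two-phase thin obstacle problem [2].

The smoothness of $f$ cannot simply be omitted. Let $D=]0,1[^2$, $\Gamma=\{0\}\times]0,1[$, and $\Omega=D\cap\{x_2<1/2\}$. For $f=a_0+\delta\chi_\Omega$, the state is $y=x_1-x_1^2/2$. By convexity, $\Omega$ then minimizes $J$ for $\alpha=0$ and $w=\delta(1-x_1)^2$.

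**4. Minimizers for the exact perimeter.** A minimizer of $J$ need not satisfy (2.4), so a different argument is required to show that it exchanges heat with its complement.

PROPOSITION 4.1. *If $\alpha>0$, no nontrivial minimizer of $J$ is adiabatic.*

*Proof.* Suppose that $\Omega$ is an adiabatic nontrivial minimizer. Let $\Sigma$ be the closure of its reduced boundary in $D$, and let $\nu$ be the outward normal.

1\. *A regular contact point.* The flux $a\nabla y$ is bounded near each point of $\Gamma$. Using it in the second formula of (2.1), we get

$$\mathrm{Per}(\Omega)\le\mathrm{Per}(\tilde\Omega)+c\,|\Omega\triangle\tilde\Omega|$$

for all perturbations supported near that point. The theorem of De Philippis and Maggi [11, Theorem 1.10] applies after $\Gamma$ is flattened. It states that, near $\mathcal H^{N-2}$-almost every point of $\Sigma\cap\Gamma$, the set $\Sigma$ is a $\mathcal C^{1,1/2}$ hypersurface with boundary $\Sigma\cap\Gamma$, meeting $\Gamma$ orthogonally.

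The function $\chi_\Gamma$ is locally constant on $\Gamma\setminus\Sigma$. If $\Sigma\cap\Gamma$ were $\mathcal H^{N-2}$-negligible, then $\Gamma\setminus\Sigma$ would be connected and of full measure, and $\Omega$ would be trivial by Lemma 3.1. Hence there is a regular point $x_0\in\Sigma\cap\Gamma$. We work near $x_0$, where $\Omega$ occupies one side of $\Sigma$.

2\. *The curvature is bounded.* Let $V\in\mathcal C_0^\infty(D,\mathbb R^N)$ and $\Omega_t=(\mathrm{Id}+tV)\Omega$. A change of variables in the first formula of (2.1) gives

$$\frac d{dt}C(\Omega_t)\Big|_{t=0}=\int_D\big[2y\operatorname{div}(fV)-ag^2\operatorname{div}V+2a\,\nabla y\cdot(\nabla V)\nabla y\big].$$

Testing (1.1) with $V\cdot\nabla y\in H^1_0(D)$ reduces this expression to

$$-\int_Da\operatorname{div}(g^2V)=-\delta\int_\Omega\operatorname{div}(g^2V).$$

The mean curvature of $\Sigma$ is therefore $(\delta g^2-w)/\alpha$, which is of class $\mathcal C^{0,1/2}$ up to $\Gamma$.

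In boundary normal coordinates, $\Sigma$ is a graph $x_1=\phi(x_2,\dots,x_N)$ over a half-ball of $\{x_N\geq0\}$. Orthogonality means that $\partial_N\phi=0$ on $\{x_N=0\}$. The mean curvature equation is a uniformly elliptic equation for $\phi$, with $\mathcal C^{0,1/2}$ coefficients and right-hand side. Schauder theory for the Neumann problem shows that $\Sigma$ is of class $\mathcal C^{2,1/2}$ up to $\Gamma$.

3\. *The derivative $\partial_\nu Q$ is bounded.* By (3.2), $\nabla y\cdot\nu=0$ on $\Sigma\cap D$. Thus $y$ solves a Neumann problem in $\Omega$, and it is of class $\mathcal C^2$ up to $\Sigma\cap D$ from that side. Differentiating $\nabla y\cdot\nu=0$ along the tangent field $\nabla y$ gives

$$g\,\partial_\nu g=-\nabla y\cdot(\nabla_\Sigma\nu)\nabla y.$$

By step 2, $\partial_\nu Q$ is bounded on $\Sigma\cap D$ near $x_0$.

4\. *The derivative $\partial_\nu Q$ is unbounded.* Let $t$ be the distance to $\Gamma$. Let $s$ be the signed distance to $\Sigma\cap\Gamma$ within $\Gamma$, negative where $\chi_\Gamma=1$, and extended as a constant along the normals to $\Gamma$. These functions are of class $\mathcal C^2$, and

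$$|\nabla t|=1,\qquad\nabla s\cdot\nabla t=0,\qquad|\nabla s|^2=1+O(t).$$

Set $\rho=|s+it|$ and $\Psi=\operatorname{Re}[(s+it)\log(s+it)]$, with the argument taken in $[0,\pi]$. As a function of $(s,t)$, $\Psi$ is harmonic, its second derivatives are $O(1/\rho)$, and

$$\partial_s\Psi=1+\ln\rho,\qquad\partial_t\Psi=-\arg(s+it).$$

As a function of $x$, it therefore satisfies $\Delta\Psi=O(|\ln\rho|)$ and $\partial_n\Psi=\pi\chi_\Gamma$. These relations also hold weakly, because the flux of $\nabla\Psi$ through $\{\rho=\rho_0\}$ is $O(\rho_0|\ln\rho_0|)$.

By Lemma 3.2, the function $Q+\mu\Psi/\pi$ has its Laplacian in $L^r$ and its normal derivative equal to $T\in W^{1-1/r,r}$. It is thus of class $W^{2,r}$ near $x_0$. Taking $r>N$, we obtain

$$\partial_\nu Q=-\frac\mu\pi\,(\nu\cdot\nabla s)\ln\rho+O(1)\quad\text{on }\Sigma\cap D.$$

Since $|\nu\cdot\nabla s|\to1$ at $x_0$, this contradicts step 3. $\square$

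**5. Size of the composite zone.** We now prove Theorem 1.2. Its hypothesis holds, for instance, if $\Gamma=\partial D$, $w$ is a constant in $]0,\delta\max|\nabla y_\emptyset|^2[$, and $\alpha$ is small. Indeed, $\emptyset$ and $D$ then violate (2.4) with $\psi=w$. By Lemma 2.1 and density, some set of finite perimeter does better than both for $\alpha=0$, and hence for small $\alpha$.

In this section the constants are independent of $\varepsilon\le1$ and of the relaxed minimizer. We write

$$\theta=\theta_\varepsilon,\qquad y=y_\varepsilon,\qquad v=L_\varepsilon\theta,\qquad z=K_\varepsilon\theta.$$

The inequality $J_\varepsilon(\theta)\le J_\varepsilon(0)$ gives $\mathrm{Per}_\varepsilon(\theta)\le c$. By (2.2) and Lemma A.1,

$$\|\theta-v\|^2+\int_D\theta(1-\theta)\le c\varepsilon,\qquad\|\nabla v\|^2\le\frac c\varepsilon.\tag{5.1}$$

We have $z=2v-L_\varepsilon v$, $\theta-z=(1-L_\varepsilon)(\theta-v)$, and $\varepsilon^2\Delta z=(2-L_\varepsilon)(v-\theta)$. Consequently

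$$\|\nabla z\|\le3\|\nabla v\|,\qquad\|\theta-z\|\le\|\theta-v\|,\qquad\varepsilon^2\|\Delta z\|\le2\|\theta-v\|.\tag{5.2}$$

By Lemmas A.2 and A.3, every sequence $\varepsilon\to0$ has a subsequence along which

$$\theta_\varepsilon\to\chi_\Omega\ \text{ in }L^1(D),\qquad y_\varepsilon\to y_\Omega\ \text{ in }H^1(D),\qquad\text{where $\Omega$ minimizes }J.\tag{5.3}$$

**5.1. Lower bound.** Let $B$ be an interior ball. We apply Lemma 2.3 with $\psi_0=w$ and $\psi_1=4\alpha(1-2z)/\varepsilon$. The Neumann condition on $z$ ensures that $\psi_1\in H^2(B)$. By (5.1) and (5.2),

$$\int_B\theta\operatorname{div}(\zeta^2\nabla z)=\int_B(\theta-v)(\zeta^2\Delta z+2\zeta\nabla\zeta\cdot\nabla z)-\int_B\zeta^2\nabla v\cdot\nabla z=O(\varepsilon^{-1}).$$

Hence (2.5) yields

$$\|\zeta\,\nabla^2y\|\le c/\varepsilon.\tag{5.4}$$

Suppose that $\int_D\theta(1-\theta)=o(\varepsilon^2)$ along a sequence $\varepsilon\to0$, for which we may assume (5.3). Then $\|\theta(1-\theta)\|=o(\varepsilon)$. By (5.4), the right-hand side of (2.7) tends to zero in $L^1_{loc}(B)$. Passing to the limit in (2.7) gives (2.8). Thus $\Omega$ is an adiabatic minimizer of $J$, and it is nontrivial by hypothesis. This contradicts Proposition 4.1 and proves (1.3).

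A minimizer among sets would also be a relaxed minimizer. By (1.3), none exists for small $\varepsilon$.

**5.2. Upper bound.** We use the second-order optimality condition. Let $\eta$ be the characteristic function of

$$E=\{1/k<\theta<1-1/k\}\cap\{|\nabla y|\le M\}.$$

For small $t$, both $\theta\pm t\eta$ belong to $\mathcal U$. Using the flux $a\nabla y$ in (2.1), we get

$$C(\theta+t\eta)+C(\theta-t\eta)-2C(\theta)\le2t^2\delta^2\int_E\frac{|\nabla y|^2}a+O(t^4).$$

The corresponding second difference of $\mathrm{Per}_\varepsilon$ is $-8t^2\langle K_\varepsilon\eta,\eta\rangle/\varepsilon$. Since $\theta$ is a minimizer and $K_\varepsilon\ge L_\varepsilon$,

$$\langle L_\varepsilon\eta,\eta\rangle\le\frac{\delta^2}{4\alpha a_0}\,\varepsilon M^2|E|.\tag{5.5}$$

Set $\omega(t)=\operatorname{dist}(t,\{0,1\})$. For every real $t$,

$$(\theta-t)^2+\theta(1-\theta)=\theta(1-t)^2+(1-\theta)t^2\ge\omega(t)^2.\tag{5.6}$$

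By (5.1), (5.2), and (5.6), the function $\varphi=\omega(z)$ satisfies $\varepsilon^2\|\nabla\varphi\|^2+\|\varphi\|^2\le c\varepsilon$.

Assume that $\varepsilon\|w\|_{L^\infty}\le\alpha$ and $M\le M_\varepsilon:=\sqrt{\alpha/(\delta\varepsilon)}$. On $E$ we have $\delta|\nabla y|^2=\psi$, so (2.3) gives $|z-1/2|\le1/4$. Hence $\varphi\ge1/4$ on $E$. The variational formulation of $L_\varepsilon\eta$, the Cauchy–Schwarz inequality, and (5.5) now give

$$\frac{|E|^2}{16}\le\langle\eta,\varphi\rangle^2\le\langle L_\varepsilon\eta,\eta\rangle\big(\varepsilon^2\|\nabla\varphi\|^2+\|\varphi\|^2\big)\le c\,\varepsilon^2M^2|E|.$$

Letting $k\to\infty$ proves (1.4) for $M\le M_\varepsilon$. Together with Chebyshev's inequality, the choice $M^2=\tau/\varepsilon$ with $0<\tau\le\alpha/\delta$ then yields

$$|Z_\varepsilon|\le c\tau\varepsilon+\frac\varepsilon\tau\int_{\{|\nabla y|^2>\tau/\varepsilon\}}|\nabla y|^2.\tag{5.7}$$

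For $\tau=\alpha/\delta$ this gives $|Z_\varepsilon|\le c\varepsilon$, which implies (1.4) for $M>M_\varepsilon$. For fixed $\tau$, the integral in (5.7) tends to zero by (5.3). Letting $\tau\to0$ afterwards, we obtain $|Z_\varepsilon|=o(\varepsilon)$. This completes the proof of Theorem 1.2.

**6. Conclusion.** For the heat conduction problem considered here, no penalization with a regular topological derivative can produce a nontrivial optimal set. The existence theorem of [4] for source terms therefore does not carry over to coefficients. In a continuation method, the inner problems can in general be solved only approximately among sets. The defect is nevertheless small: where the gradient is bounded, it occupies a volume $O(\varepsilon^2)$, although the filter length is $\varepsilon$. We have not proved the bound $|Z_\varepsilon|=O(\varepsilon^2)$ without a restriction on the gradient. The elasticity problems of [4, section 6.3] also remain open, since our proof uses the convex relaxation of the scalar problem.

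**Appendix A. The regularized perimeter for small $\varepsilon$.** We prove here the auxiliary facts used in section 5. They are of the same type as the $\Gamma$-convergence results of [6, 13, 16]. We write $v=L_\varepsilon\theta$ and $\Phi(t)=4\int_0^t\omega$, so that $\Phi$ is an increasing homeomorphism of $[0,1]$. By (5.6), $\|\omega(v)\|^2\le\varepsilon\,\mathrm{Per}_\varepsilon(\theta)/4$.

LEMMA A.1. *There exists $c$, depending only on $D$, such that $\varepsilon\|\nabla v\|^2\le c\,\mathrm{Per}_\varepsilon(\theta)$ for all $\theta\in\mathcal U$ and $0<\varepsilon\le1$.*

*Proof.* Let $k(t)$ equal $t$, $1/2-t$, and $t-1$ on $[0,1/4]$, $[1/4,3/4]$, and $[3/4,1]$, respectively. Then $|k|\le\omega$. With $A=\{1/4<v<3/4\}$, testing the equation for $v$ with $k(v)$ gives

$$\varepsilon^2\|\nabla v\|^2=\langle\theta-v,k(v)\rangle+2\varepsilon^2\int_A|\nabla v|^2.$$

The first term on the right is at most $\varepsilon\,\mathrm{Per}_\varepsilon(\theta)/4$.

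Since $0\le v\le1$ and $|\varepsilon^2\Delta v|\le1$, Caccioppoli's inequality gives $\varepsilon^2\int_{D\cap B(x,\varepsilon)}|\nabla v|^2\le c\varepsilon^N$. The De Giorgi–Nash estimate for the Neumann problem, rescaled by $\varepsilon$, provides $\tau=\tau(D)\in]0,1[$ such that $v$ oscillates by at most $1/8$ on $D\cap B(x,\tau\varepsilon)$. For $x\in A$, we then have $\omega(v)\ge1/8$ on this set. Hence

$$\varepsilon^2\int_{D\cap B(x,\varepsilon)}|\nabla v|^2\le c\int_{D\cap B(x,\varepsilon)}\omega(v)^2.$$

We conclude by covering $A$ with such balls of bounded overlap. $\square$

LEMMA A.2. *Suppose that $\varepsilon\to0$, $\theta_\varepsilon\in\mathcal U$, and $\mathrm{Per}_\varepsilon(\theta_\varepsilon)$ is bounded. Then a subsequence converges in $L^1(D)$ to some $\chi_\Omega$, and along it $\mathrm{Per}(\Omega)\le\liminf\mathrm{Per}_\varepsilon(\theta_\varepsilon)$.*

*Proof.* By Lemma A.1 and the Cauchy–Schwarz inequality, $\Phi(v)$ is bounded in $BV(D)$. Since $\omega(v)$ and $\theta-v$ tend to zero in $L^2$, the first assertion follows, and $\Omega$ has finite perimeter. Passing to a further subsequence that realizes the lower limit, we may assume that

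$$\lambda_\varepsilon=\frac4\varepsilon\big[(\theta-v)^2+\theta(1-\theta)\big]\,dx$$

converges weakly-$*$ in $D$ to a measure $\lambda$.

Fix a unit vector $e$ and extend $\theta$ by zero. Let $u$ be the bounded solution of $-\varepsilon^2\partial_e^2u+u=\theta$ on the lines parallel to $e$. Then $u\to\chi_\Omega$ in $L^1$. The functions $u\pm\varepsilon\partial_eu$ are one-sided exponential averages of $\theta$, so they take values in $[0,1]$. Therefore $\varepsilon|\partial_eu|\le\omega(u)$.

For $\zeta\in\mathcal C_0^\infty(D)$, both $(1-\varepsilon^2\Delta)(\zeta v)$ and $(1-\varepsilon^2\partial_e^2)(\zeta u)$ equal $\zeta\theta+O(\varepsilon)$ in $L^2(\mathbb R^N)$. As $t^2/(1+t^2)$ increases with $|t|$, Plancherel's theorem gives

$$\|\zeta(\theta-u)\|\le\|\zeta(\theta-v)\|+O(\varepsilon).$$

Using $\|\theta-v\|=O(\sqrt\varepsilon)$ and (5.6), we deduce

$$\int_D\zeta^2d\lambda_\varepsilon+o(1)\ge\frac4\varepsilon\int_D\zeta^2\omega(u)^2\ge\int_D\zeta^2|\partial_e\Phi(u)|.$$

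In the limit, $\lambda\ge|e\cdot\nu|\,|\nabla\chi_\Omega|$ as measures in $D$. Letting $e$ range over a countable dense set gives $\lambda\ge|\nabla\chi_\Omega|$. $\square$

LEMMA A.3. *Let $\Omega=D\cap O$, where $O$ is a smooth bounded open set with $\mathcal H^{N-1}(\partial O\cap\partial D)=0$. Then $\mathrm{Per}_\varepsilon(\Omega)\to\mathrm{Per}(\Omega)$.*

Every set of finite perimeter is an $L^1$ limit of such sets with convergence of the perimeters [16], so this suffices for (5.3).

*Proof.* Following [6], consider the concave function

$$G(s)=\min_{u\in H^1(D)}\big(s\|\nabla u\|^2+\|u-\chi_\Omega\|^2\big).$$

For $s=\varepsilon^2$ the minimizer is $v=L_\varepsilon\chi_\Omega$, and $G'(s)=\|\nabla v\|^2$. Hence

$$\mathrm{Per}_\varepsilon(\Omega)=\frac4\varepsilon\big(G(s)-sG'(s)\big).$$

The trial function $\chi_\Omega+(\frac12-\chi_\Omega)e^{-\operatorname{dist}(\cdot,\partial O)/\varepsilon}$ gives $G(\varepsilon^2)\le\frac\varepsilon2\mathrm{Per}(\Omega)+o(\varepsilon)$. Conversely, $G(\varepsilon^2)\ge\frac\varepsilon2\int_D|\nabla\Phi(v)|$, and $\Phi(v)\to\chi_\Omega$ in $L^1$. Thus

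$$G(s)=\tfrac12\mathrm{Per}(\Omega)\sqrt s+o(\sqrt s).$$

By concavity, $G'(s)$ lies between the difference quotients of $G$ on $[s,(1+\tau)s]$ and $[(1-\tau)s,s]$. Letting $s\to0$ and then $\tau\to0$ gives $sG'(s)=\frac14\mathrm{Per}(\Omega)\sqrt s+o(\sqrt s)$, and the result follows. $\square$
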